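# STRONG CONVERGENCE TO A COMMON SOLUTION OF A $P_*$-COUPLED SYSTEM OF EQUILIBRIUM PROBLEMS, A SPLIT EQUILIBRIUM PROBLEM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend a strong convergence theorem of Jeong from a system of two generalized equilibrium problems to finite systems of monotone equilibrium problems with a possibly nonmonotone coupling. We assume that the coupling is Lipschitzian, that it is of class $P_*$ after every positive shift in the first variable, and that approximate solutions with bounded first components are bounded. The solution set may then be nonconvex, and the first component need not determine the others. If the system has a solution in common with a split equilibrium problem and finitely many nonexpansive fixed point problems, an explicit algorithm converges strongly to the one selected by a strongly monotone variational inequality. When the equations other than the first have the uniform $P$-property, our coupling condition is necessary and sufficient for this inequality to be solvable for all consistent data. Without that property such solvability is not enough: we give a Lipschitzian coupling for which it holds, although no deterministic method using values and resolvents of the bifunctions always converges.

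*2020 Mathematics Subject Classification:* 47H09, 47J20, 47J25, 49J40, 90C33.

*Key words and phrases:* System of equilibrium problems; $P_*$-mapping; split equilibrium problem; nonexpansive mapping; hybrid steepest descent.

## 1. Introduction

Throughout, $C$ and $K$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is a bounded linear operator. We write $P_C$ for the metric projection onto $C$ and $\mathrm{Fix}(T)$ for the fixed point set of $T$. For $\Theta:K\times K\to\mathbb R$ put
$$EP(\Theta)=\{x\in K:\Theta(x,y)\ge0\ \ \forall y\in K\},\qquad \Lambda=\{x\in C:Ax\in EP(\Theta)\}.$$
The split equilibrium problem asks for a point of $\Lambda$.

Ceng and Yao [6] studied the problem of finding $(x,y)\in C\times C$ with
$$\begin{cases}F_1(x,x')+\langle B_1y+\frac1{\mu_1}(x-y),\,x'-x\rangle\ge0,&\forall x'\in C,\\ F_2(y,y')+\langle B_2x+\frac1{\mu_2}(y-x),\,y'-y\rangle\ge0,&\forall y'\in C.\end{cases}\tag{1.1}$$
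The case $F_1=F_2=0$ is the system of variational inequalities of Ceng, Wang and Yao [5]. Let $\Omega$ be the set of first components of solutions. Given nonexpansive mappings $T_1,\dots,T_N:C\to C$, put $\Gamma=\bigcap_i\mathrm{Fix}(T_i)\cap\Omega\cap\Lambda$. A point $x^*\in\Gamma$ is selected by the variational inequality
$$\langle(\mu F-\rho V)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Gamma,\tag{1.2}$$
where $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone and $V$ is $\sigma$-Lipschitzian. Building on Yamada's hybrid steepest descent method [23], Jeong proved the following result. The resolvents in it are recalled in Section 2.

**Theorem 1.1** ([15, Theorem 3.1]). *Let $F_1,F_2,\Theta$ satisfy Assumption 2.1 below, with $\Theta$ upper semicontinuous in its first variable. Let $B_i$ be $\gamma_i$-inverse strongly monotone with $0<\mu_i<2\gamma_i$, and let $\Gamma\neq\emptyset$. Suppose that $0<\delta<\|A\|^{-2}$, $0<\mu<2\eta/\kappa^2$ and $0<\rho\sigma<1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Put $T_i^n=(1-\sigma_n^i)I+\sigma_n^iT_i$ and*
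$$\begin{cases}z_n=P_C(x_n+\delta A^*(T^\Theta_{r_n}-I)Ax_n),\\ y_n=T^{F_1}_{\mu_1}(I-\mu_1B_1)T^{F_2}_{\mu_2}(I-\mu_2B_2)z_n,\\ x_{n+1}=\alpha_n\rho Vx_n+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)T_N^n\cdots T_1^ny_n.\end{cases}$$
*Assume that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $\beta_n,\sigma_n^i$ stay in a compact subset of $(0,1)$ and $r_n$ in a compact subset of $(0,\infty)$, and that $r_{n+1}-r_n\to0$ and $\sigma^i_{n+1}-\sigma^i_n\to0$. Then $x_n$ converges strongly to the solution of (1.2).*

Conditions of this kind on the control sequences can be relaxed by the methods of Maingé [18] and Aoyama and Kohsaka [1]. Sulaver [20] recently did so for a related scheme with countably many mappings, still assuming inverse strong monotonicity and $\mu_i<2\gamma_i$. The calculus of conically averaged mappings [3, 13] handles certain compositions with an expansive factor. Splitting methods handle systems of many inclusions whose coupling is cocoercive or monotone on the product space [2, 7]. All these approaches use an explicitly available nonexpansive, quasi-nonexpansive or monotone operator.

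In finite dimensions, complementarity theory goes beyond monotonicity. Kojima, Megiddo, Noma and Yoshise [16] introduced $P_*$-matrices, and Väliaho [21] identified them with the sufficient matrices of [9]. Nonlinear and block versions appear in [24] and [17], and the regularization of $P_0$-problems is studied in [10, 11]. The algorithms of that theory use Newton-type steps or presuppose a solver for nonmonotone subproblems.

In this paper we bring $P_*$-couplings into Theorem 1.1. Let $m\ge2$, and let $C_i$ be a nonempty closed convex subset of a real Hilbert space $X_i$ for $1\le i\le m$, with $X_1=H_1$ and $C_1=C$. Let $X$ be the Hilbert direct sum of the $X_i$, and put $\mathbf C=C_1\times\dots\times C_m$. Given $F_i:C_i\times C_i\to\mathbb R$ and $M=(M_1,\dots,M_m):\mathbf C\to X$, we seek $u=(u^1,\dots,u^m)\in\mathbf C$ such that
$$F_i(u^i,y)+\langle M_iu,y-u^i\rangle\ge0,\qquad\forall y\in C_i,\quad i=1,\dots,m.\tag{1.3}$$
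Every equation may involve every unknown, and (1.1) is a special case. From now on $\Sigma$ is the solution set of (1.3), $\Omega=\{u^1:u\in\Sigma\}$, and $\Gamma$ is defined as before.

Theorem 3.1 gives strong convergence to the solution of (1.2) under Assumption 2.2, which allows $\Sigma$ to be nonconvex. We replace the second line of Jeong's scheme by a prescribed finite number of evaluations of $M$ and of the individual resolvents. Theorem 3.2 shows that the coupling condition cannot be weakened when the last $m-1$ equations have the uniform $P$-property. Theorem 3.3 shows that, in general, it cannot be replaced by the closedness and convexity of $\Omega$, even if another deterministic algorithm is used.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $a^\pm=\max\{\pm a,0\}$. All bifunctions below are subject to the conditions of Blum and Oettli [4].

**Assumption 2.1.** The bifunction $f:D\times D\to\mathbb R$, where $D$ is nonempty, closed and convex, satisfies for all $x,y,z\in D$:

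(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([8]; [15, Lemma 2.3]). *For each $r>0$ and each $x$ in the ambient Hilbert space there is exactly one $z=T_r^fx\in D$ with $f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in D$. The mapping $T_r^f$ is firmly nonexpansive, and $\mathrm{Fix}(T_r^f)=EP(f)$ is closed and convex. If $0<r\le r'$, then $\|T_r^fx-T_{r'}^fx\|\le(1-r/r')\|x-T^f_{r'}x\|$, and hence $\|x-T_r^fx\|\le2\|x-T_{r'}^fx\|$.*

**Lemma 2.2** ([14]). *Let $T$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space. Then $\mathrm{Fix}(T)$ is closed and convex. If $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

**Lemma 2.3** ([22]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

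Define a set-valued operator $\mathcal A$ on $X$ by
$$\xi\in\mathcal Au\iff u\in\mathbf C\ \text{ and }\ F_i(u^i,y)\ge\langle\xi^i,y-u^i\rangle\ \text{ for all }i\text{ and all }y\in C_i.$$
Then $\Sigma=\{u:0\in(\mathcal A+M)u\}$. By (A2),
$$\langle\xi^i-\zeta^i,u^i-v^i\rangle\ge0\quad\text{for every }i,\qquad\text{if }\xi\in\mathcal Au,\ \zeta\in\mathcal Av.\tag{2.1}$$
The mapping $J_rx=(T_r^{F_1}x^1,\dots,T_r^{F_m}x^m)$ is nonexpansive from $X$ to $\mathbf C$, and $u=J_rx$ if and only if $(x-u)/r\in\mathcal Au$.

**Definition 2.1.** Let $\chi\ge1$. A mapping $G:\mathbf C\to X$ is of class $P_*(\chi)$ if for all $u,v\in\mathbf C$ there are $\lambda_1,\dots,\lambda_m\in[1,\chi]$, which may depend on $u$ and $v$, such that
$$\sum_i\lambda_i\langle G_iu-G_iv,u^i-v^i\rangle\ge0.$$

Equivalently, the numbers $a_i=\langle G_iu-G_iv,u^i-v^i\rangle$ satisfy $\sum a_i^-\le\chi\sum a_i^+$. Apart from the normalization of the constant, this is the block form of the notion in [16, 17, 24]. The class $P_*(1)$ consists of the monotone mappings. Each class is preserved by adding a constant, or a nonnegative multiple of the identity in any block.

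Put $\Pi u=(u^1,0,\dots,0)$ and $\Pi'=I-\Pi$.

**Assumption 2.2.**

(M1) $M$ is $L$-Lipschitzian, where $L>0$.

(M2) For every $s\in(0,1]$ there is $\chi(s)\ge1$ such that $M+s\Pi$ is of class $P_*(\chi(s))$.

(M3) If $\xi_k\in(\mathcal A+M)u_k$, $\xi_k\to0$ and $\{u_k^1\}$ is bounded, then $\{u_k\}$ is bounded.

Condition (M2) holds with constant $\chi(s)$ if $M$ itself is of class $P_*$. Condition (M3) holds if $C_2,\dots,C_m$ are bounded, and also in the setting of Theorem 3.2.

Let $\xi\in(\mathcal A+M)u$, $\zeta\in(\mathcal A+M)v$ and $d=u-v$. Combining (M2) with (2.1) and dividing by the first weight, we find $\lambda_j\in[1/\chi(s),\chi(s)]$ such that
$$\langle\xi^1-\zeta^1,d^1\rangle+s\|d^1\|^2+\sum_{j\ge2}\lambda_j\langle\xi^j-\zeta^j,d^j\rangle\ge0.\tag{2.2}$$

We now construct the mapping used in the algorithm. It is a finite form of the classical method of continuity, whose use through nested contractions for monotone equations is found in Gaponenko [12]. Let $G:\mathbf C\to X$ be $L_G$-Lipschitzian, and let $G-\omega I$ be of class $P_*(\chi)$, where $L_G,\omega>0$. Put
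$$\theta=\frac1{5\sqrt\chi},\qquad t_j=\omega\big((1+\theta)^j-1\big),\qquad \ell=\min\{j:t_j\ge4L_G\}.$$
For $b\in X$ and $v\in\mathbf C$ define, by downward recursion on $j$,
$$\begin{aligned}\Phi_\ell(b,v)&=J_{1/t_\ell}\big((b-Gv)/t_\ell\big),\\ \Psi_j(b,v)&=\Phi_{j+1}\big(b+(t_{j+1}-t_j)v,\ v\big),\\ \Phi_j(b,v)&=\Psi_j\big(b,\Psi_j(b,v)\big),\qquad 0\le j<\ell.\end{aligned}\tag{2.3}$$
Finally put $\Phi_G=\Phi_0(0,\cdot):\mathbf C\to\mathbf C$.

**Lemma 2.4.** *In this situation the following hold.*

(i) *If $\xi\in(\mathcal A+G)u$ and $\zeta\in(\mathcal A+G)v$, then $\omega\|u-v\|\le\sqrt\chi\,\|\xi-\zeta\|$.*

(ii) *$\mathcal A+G$ has exactly one zero $v_G$, and $\|\Phi_Gv-v_G\|\le\frac14\|v-v_G\|$ for all $v\in\mathbf C$.*

(iii) *One evaluation of $\Phi_G$ uses at most $2(1+4L_G/\omega)^{4\sqrt\chi}$ evaluations of $G$ and of the resolvent of each $F_i$.*

*Proof.* (i) Put $d=u-v$. By Definition 2.1 and (2.1), there are $\lambda_i\in[1,\chi]$ with $\omega\sum\lambda_i\|d^i\|^2\le\sum\lambda_i\langle\xi^i-\zeta^i,d^i\rangle$. The Cauchy–Schwarz inequality gives $\omega^2\sum\lambda_i\|d^i\|^2\le\sum\lambda_i\|\xi^i-\zeta^i\|^2$, which implies (i).

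(ii) We show by downward induction that, for every $b$, the inclusion $b\in(\mathcal A+G+t_jI)u$ has exactly one solution $u_j(b)$, and that
$$\|\Phi_j(b,v)-u_j(b)\|\le\tfrac14\|v-u_j(b)\|,\qquad\forall v\in\mathbf C.$$
For $j=\ell$ the solutions are the fixed points of $\Phi_\ell(b,\cdot)$. This mapping is a contraction with constant $L_G/t_\ell\le\frac14$, so the claim holds.

Assume the claim for $j+1$, and define $S:\mathbf C\to\mathbf C$ by $Sv=u_{j+1}(b+(t_{j+1}-t_j)v)$. Apply (i) to $G+t_{j+1}I$, with $\omega+t_{j+1}$ in place of $\omega$. It shows that $S$ has Lipschitz constant at most
$$\sqrt\chi\,\frac{t_{j+1}-t_j}{\omega+t_{j+1}}\le\sqrt\chi\,\theta=\frac15.$$
The fixed points of $S$ are exactly the solutions at level $j$. Thus $u=u_j(b)$ exists and is unique. By the induction hypothesis,
$$\|\Psi_j(b,v)-u\|\le\tfrac14\|v-Sv\|+\|Sv-u\|\le\big(\tfrac14\cdot\tfrac65+\tfrac15\big)\|v-u\|=\tfrac12\|v-u\|.$$
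Using this twice proves the claim for $j$. Since $t_0=0$, we obtain (ii).

(iii) The recursion calls $\Phi_\ell$ exactly $2^\ell$ times, and $(1+\theta)^{\ell-1}<1+4L_G/\omega$. Since $\theta\le\frac15$, we have $\ln(1+\theta)\ge0.9\,\theta$. Hence $\ln2/\ln(1+\theta)\le4\sqrt\chi$, and (iii) follows. $\square$

Fix $\bar u\in\mathbf C$. For $z\in H_1$ and $\varepsilon\in[0,\frac12]$ put
$$G_{z,\varepsilon}u=Mu+(u^1-z,0,\dots,0)+\varepsilon\Pi'(u-\bar u).$$
Under (M1) this mapping is $(L+1)$-Lipschitzian. Moreover, $G_{z,\varepsilon}-\varepsilon I$ differs from $M+(1-\varepsilon)\Pi$ by a constant, so under (M2) it is of class $P_*(\chi(\frac12))$. Therefore $\mathcal A+G_{z,\varepsilon}$ has exactly one zero whenever $\varepsilon>0$.

**Lemma 2.5.** *Assume (M2). If $0\in(\mathcal A+G_{z,\varepsilon})v$, $p\in\Sigma$ and $0<s\le\frac12$, then*
$$(1-2s)\|v^1-p^1\|^2+\|v^1-z\|^2+\frac{\varepsilon}{\chi(s)}\|\Pi'(v-\bar u)\|^2\le\|z-p^1\|^2+\varepsilon\chi(s)\|\bar u-p\|^2.\tag{2.4}$$

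*Proof.* We have $0\in(\mathcal A+M)p$ and
$$\xi:=(z-v^1,0,\dots,0)+\varepsilon\Pi'(\bar u-v)\in(\mathcal A+M)v.\tag{2.5}$$
Apply (2.2) to these two pairs, and insert
$$2\langle z-v^1,v^1-p^1\rangle=\|z-p^1\|^2-\|v^1-z\|^2-\|v^1-p^1\|^2,$$
$$2\langle\bar u^j-v^j,v^j-p^j\rangle\le\|\bar u^j-p^j\|^2-\|v^j-\bar u^j\|^2.$$
The bounds $1/\chi(s)\le\lambda_j\le\chi(s)$ now give (2.4). $\square$

If $\Sigma\ne\emptyset$, the choice $s=\frac12$ shows that
$$\|\varepsilon\Pi'(v-\bar u)\|=O(\sqrt\varepsilon),\quad\text{uniformly for }z\text{ in bounded sets}.\tag{2.6}$$

**Lemma 2.6.** *Let Assumption 2.2 hold.*

(i) *If $\xi_k\in(\mathcal A+M)u_k$, $\xi_k\to0$ and $u_k^1\rightharpoonup x$, then $x\in\Omega$.*

(ii) *$\Omega$ is closed and convex.*

*Proof.* (i) By (M3) we may assume that $u_k\rightharpoonup w\in\mathbf C$, where $w^1=x$. For $\varepsilon\in(0,\frac12]$, Lemma 2.4 provides $v_\varepsilon$ with
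$$\Pi(w-v_\varepsilon)+\varepsilon\Pi'(w-v_\varepsilon)\in(\mathcal A+M)v_\varepsilon.$$
Apply (2.2) to $v_\varepsilon$ and $u_k$. As $k\to\infty$, the first inner product tends to $-\|v_\varepsilon^1-x\|^2$ and the $j$th tends to $-\varepsilon\|v_\varepsilon^j-w^j\|^2$. Hence, for every $s\in(0,1]$,
$$\|v_\varepsilon^1-x\|^2+\frac\varepsilon{\chi(s)}\|\Pi'(v_\varepsilon-w)\|^2\le s\limsup_k\|v_\varepsilon^1-u_k^1\|^2.$$
Letting $s\to0$ gives $v_\varepsilon^1=x$. The choice $s=1$ then gives
$$\varepsilon\|\Pi'(v_\varepsilon-w)\|^2\le\chi(1)\limsup_k\|x-u_k^1\|^2.\tag{2.7}$$

Suppose first that $u_k^1=x$ for all $k$. Then (2.7) gives $v_\varepsilon=w$, so $w\in\Sigma$ and $x\in\Omega$.

In general, $v_\varepsilon^1=x$, and by (2.7) the element $\varepsilon\Pi'(w-v_\varepsilon)$ of $(\mathcal A+M)v_\varepsilon$ has norm $O(\sqrt\varepsilon)$. The case just treated therefore applies to the sequence $\{v_{1/k}\}_{k\ge2}$.

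(ii) Closedness follows from (i). Let $p,q\in\Sigma$ and $t\in[0,1]$. Put $z=(1-t)p^1+tq^1$ and $\gamma=t(1-t)\|p^1-q^1\|^2$, so that
$$(1-t)\|y-p^1\|^2+t\|y-q^1\|^2=\|y-z\|^2+\gamma,\qquad\forall y\in H_1.$$
Let $v_\varepsilon$ now be the zero of $\mathcal A+G_{z,\varepsilon}$. Averaging (2.4) for $p$ and $q$ with weights $1-t$ and $t$ gives $\limsup_{\varepsilon\to0}\|v_\varepsilon^1-z\|^2\le2s\gamma$ for every $s\in(0,\frac12]$. Thus $v_\varepsilon^1\to z$. By (2.5), (2.6) and (i), $z\in\Omega$. $\square$

## 3. Main results

**Theorem 3.1.** *Let $F_1,\dots,F_m,\Theta$ satisfy Assumption 2.1, and let Assumption 2.2 hold. Let $T_1,\dots,T_N:C\to C$ be nonexpansive with $\Gamma\ne\emptyset$. Let $F:C\to H_1$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $V:H_1\to H_1$ be $\sigma$-Lipschitzian, and let $\mu>0$ and $\rho\ge0$ satisfy $\rho\sigma<\mu\eta$.*

*Choose $\varepsilon_n\in[0,\frac12]$, $\omega_n\in(0,1]$ and $\chi_0\ge1$ so that $M+\Pi+\varepsilon_n\Pi'-\omega_nI$ is of class $P_*(\chi_0)$. This always holds for $\omega_n=\varepsilon_n>0$ and $\chi_0=\chi(\frac12)$. Given $x_1\in H_1$ and positive integers $k_n$, define*
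$$\begin{cases}z_n=P_C(x_n+\delta_nA^*(T^\Theta_{r_n}-I)Ax_n),\\ w_n=(\Phi_{G_n})^{k_n}\bar u,\qquad y_n=w_n^1,\\ x_{n+1}=\alpha_n\rho Vx_n+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)T_N^n\cdots T_1^ny_n.\end{cases}\tag{3.1}$$
*Here $T_i^n=(1-\sigma_n^i)I+\sigma_n^iT_i$, $G_n=G_{z_n,\varepsilon_n}$, and $\Phi_{G_n}$ is given by (2.3) with the constants $L+1$, $\omega_n$ and $\chi_0$. Suppose that*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\beta_n\ge0$ and $\sup\beta_n<1$;*

(iii) *$r:=\inf r_n>0$, $\inf\delta_n(2-\delta_n\|A\|^2)>0$ and $\inf_{n,i}\sigma_n^i(1-\sigma_n^i)>0$;*

(iv) *$s_n+\varepsilon_n\chi(s_n)+4^{-k_n}/\omega_n=o(\alpha_n)$ for some sequence $s_n\in(0,\frac14]$.*

*Then (1.2) has exactly one solution $x^*\in\Gamma$, and $x_n\to x^*$ strongly.*

Condition (iv) can always be met: take $s_n=\alpha_n^2/4$, $\varepsilon_n=\omega_n=s_n/\chi(s_n)$, and $k_n$ with $4^{-k_n}\le\omega_n\alpha_n^2$.

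*Proof.* By Lemmas 2.1, 2.2 and 2.6, $\Gamma$ is closed and convex. On $C$ the mapping $\mu F-\rho V$ is Lipschitzian and $(\mu\eta-\rho\sigma)$-strongly monotone, so (1.2) has exactly one solution $x^*$. Fix $p\in\Sigma$ with $p^1=x^*$, and let $v_n$ be the zero of $\mathcal A+G_n$. Put
$$h_n=\|x_n-x^*\|,\qquad g=\rho Vx^*-\mu Fx^*,\qquad f_n=(I-T^\Theta_{r_n})Ax_n,\qquad\tilde x_n=x_n-\delta_nA^*f_n.$$
Also put $y_{n,0}=y_n$, $y_{n,i}=T_i^ny_{n,i-1}$, $q_n=y_{n,N}$ and
$$\Delta_n=\|f_n\|^2+\|z_n-\tilde x_n\|^2+\|v_n^1-z_n\|^2+\sum_{i=1}^N\|y_{n,i-1}-T_iy_{n,i-1}\|^2.$$

**Step 1.** *There are $c_0>0$ and numbers $0\le e_n=o(\alpha_n)$ such that*
$$\|q_n-x^*\|^2\le h_n^2-c_0\Delta_n+e_n(1+h_n^2).\tag{3.2}$$

The mapping $I-T^\Theta_{r_n}$ is firmly nonexpansive and vanishes at $Ax^*$, so $\langle f_n,Ax_n-Ax^*\rangle\ge\|f_n\|^2$. Since $P_C$ is firmly nonexpansive, it follows that
$$\|z_n-x^*\|^2\le h_n^2-\delta_n(2-\delta_n\|A\|^2)\|f_n\|^2-\|z_n-\tilde x_n\|^2.\tag{3.3}$$

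The set $(\mathcal A+G_n)p$ contains $(x^*-z_n,0,\dots,0)+\varepsilon_n\Pi'(p-\bar u)$. Lemma 2.4(i) therefore gives
$$\|v_n-p\|\le\sqrt{\chi_0}\,(h_n+\|p-\bar u\|)/\omega_n.$$
By Lemma 2.4(ii) and condition (iv),
$$\|w_n-v_n\|\le4^{-k_n}\|\bar u-v_n\|\le o(\alpha_n)(1+h_n).\tag{3.4}$$

Now use (2.4) with $s=s_n\le\frac14$. It shows first that $\|v_n^1-x^*\|^2=O(1+h_n^2)$, and then, by (iv), that
$$\|v_n^1-x^*\|^2\le\|z_n-x^*\|^2-\|v_n^1-z_n\|^2+o(\alpha_n)(1+h_n^2).$$
By (3.4), the same estimate holds with $\|y_n-x^*\|^2$ on the left. Finally,
$$\|y_{n,i}-x^*\|^2\le\|y_{n,i-1}-x^*\|^2-\sigma_n^i(1-\sigma_n^i)\|y_{n,i-1}-T_iy_{n,i-1}\|^2.$$
Combining these estimates with (3.3) and (iii) proves (3.2).

**Step 2.** *The sequence $\{x_n\}$ is bounded, and there are $c_1,c_2>0$ such that, for all large $n$,*
$$h_{n+1}^2\le(1-c_1\alpha_n)h_n^2-c_2\Delta_n+e_n+2\alpha_n\langle g,x_{n+1}-x^*\rangle.\tag{3.5}$$

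Fix $\tau\in(\rho\sigma,\mu\eta)$ and put $c_1=(\tau-\rho\sigma)/2$. For small $\lambda>0$ we have $1-2\lambda\mu\eta+\lambda^2\mu^2\kappa^2\le(1-\lambda\tau)^2$, so $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian on $C$. For large $n$ this applies to $\lambda=\alpha_n/(1-\beta_n)$. Put $Y_n=x_{n+1}-x^*-\alpha_ng$. Then
$$Y_n=\alpha_n\rho(Vx_n-Vx^*)+\beta_n(x_n-x^*)+(1-\beta_n)\big[(I-\lambda\mu F)q_n-(I-\lambda\mu F)x^*\big],$$
and hence
$$\|Y_n\|\le(\alpha_n\rho\sigma+\beta_n)h_n+(1-\beta_n-\alpha_n\tau)\|q_n-x^*\|.$$
For large $n$ the two coefficients are nonnegative, their sum is $1-2c_1\alpha_n\le1$, and the second is bounded away from zero. By convexity of the square and (3.2), there is $c_2>0$ with
$$\|Y_n\|^2\le(1-2c_1\alpha_n)h_n^2-c_2\Delta_n+e_n(1+h_n^2).$$
Eventually $e_n\le c_1\alpha_n$. Since $h_{n+1}^2\le\|Y_n\|^2+2\alpha_n\langle g,x_{n+1}-x^*\rangle$, we obtain (3.5).

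If $n$ is large and $h_{n+1}>h_n$, then (3.5) gives $c_1h_{n+1}^2\le c_1+2\|g\|h_{n+1}$. This bounds $h_{n+1}$ by a constant independent of $n$. Thus $\{x_n\}$ is bounded.

**Step 3.** *If $\Delta_n\to0$ along a subsequence, then $\limsup\langle g,x_{n+1}-x^*\rangle\le0$ along it.*

All limits in this step are taken along the subsequence. By (iii), $\delta_n\|A\|$ is bounded. From the definition of $\Delta_n$ and (3.4), each of $\tilde x_n$, $z_n$, $v_n^1$ and $y_{n,i}$ differs from $x_n$ by a sequence tending to zero. Consequently
$$x_{n+1}-x_n=(1-\beta_n)(q_n-x_n)+\alpha_n(\rho Vx_n-\mu Fq_n)\to0.$$

Let $x$ be a weak cluster point of the subsequence. Then $x\in C$, because $z_n\in C$. Lemma 2.2, applied to $y_{n,i-1}$, gives $x\in\mathrm{Fix}(T_i)$ for each $i$. By Lemma 2.1, $\|(I-T_r^\Theta)Ax_n\|\le2\|f_n\|\to0$, so Lemma 2.2 also gives $x\in\Lambda$.

Condition (iv) implies $\varepsilon_n\to0$. By (2.5) and (2.6) there are
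$$\xi_n\in(\mathcal A+M)v_n\quad\text{with}\quad\|\xi_n\|^2\le\Delta_n+O(\varepsilon_n).\tag{3.6}$$
Lemma 2.6(i) gives $x\in\Omega$. Thus $x\in\Gamma$, and $\langle g,x-x^*\rangle\le0$ by (1.2). This proves the claim.

**Step 4.** *$x_n\to x^*$.*

Put $b_n=2\langle g,x_{n+1}-x^*\rangle-c_2\Delta_n/\alpha_n$. Suppose that $b_n\ge b>0$ along a subsequence. Since $\{x_n\}$ is bounded, $\Delta_n=O(\alpha_n)\to0$ along it. Also $2\langle g,x_{n+1}-x^*\rangle\ge b$ along it, contrary to Step 3. Hence $\limsup b_n\le0$. By (3.5),
$$h_{n+1}^2\le(1-c_1\alpha_n)h_n^2+\alpha_n(b_n+e_n/\alpha_n)$$
for large $n$, and Lemma 2.3 gives $h_n\to0$. $\square$

We turn to the necessity of (M2). Write $a_i(u,v)=\langle M_iu-M_iv,u^i-v^i\rangle$. The last $m-1$ equations have the *uniform $P$-property* (compare [11]) if there is $c>0$ such that
$$\sum_{j\ge2}a_j(u,v)^+\ge c\|u-v\|^2\qquad\text{whenever }u,v\in\mathbf C\text{ and }u^1=v^1.\tag{U}$$
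This does not require those equations to form a monotone system. The equivalence of (a) and (c) below is an analogue of the characterization of column sufficient matrices by convexity of solution sets in [9].

**Theorem 3.2.** *Let $M$ satisfy (M1) and (U). Then (M3) holds for all $F_1,\dots,F_m$ satisfying Assumption 2.1, and the following are equivalent.*

(a) *If $u,v\in\mathbf C$ and $a_j(u,v)\le0$ for all $j\ge2$, then $a_1(u,v)\ge0$.*

(b) *$M$ satisfies (M2).*

(c) *$\Omega$ is closed and convex for all $F_1,\dots,F_m$ satisfying Assumption 2.1.*

(d) *Problem (1.2) has a solution for every choice of the remaining data of Theorem 3.1 with $\Gamma\ne\emptyset$.*

*In that case one may take $\varepsilon_n=0$ in Theorem 3.1, with $\omega_n=\omega$ and $\chi_0$ depending only on $L$ and $c$. With this choice, $w_n$ converges strongly to the unique $p\in\Sigma$ with $p^1=x^*$.*

*Proof.* For $u,v\in\mathbf C$ put $d=u-v$ and $P=\sum_{j\ge2}a_j(u,v)^+$. Applying (U) to $(v^1,u^2,\dots,u^m)$ and $v$, and using (M1), we get
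$$c\|\Pi'd\|^2\le P+L\|d^1\|\,\|\Pi'd\|.\tag{3.7}$$
If $\xi\in(\mathcal A+M)u$ and $\zeta\in(\mathcal A+M)v$, then (2.1) gives $P\le\|\Pi'(\xi-\zeta)\|\,\|\Pi'd\|$. Hence
$$c\|\Pi'd\|\le\|\Pi'(\xi-\zeta)\|+L\|d^1\|.\tag{3.8}$$
This proves (M3). It also shows that, for a given first component, the last $m-1$ equations have at most one solution.

(a)$\Rightarrow$(b). Fix $u,v\in\mathbf C$, and let $Y=\{u^1\}\times\prod_{j\ge2}[v^j,u^j]$, a product of segments. By Brouwer's theorem, $w\mapsto P_Y(w-Mw+Mv)$ has a fixed point $\tilde u\in Y$. Thus
$$\langle M_j\tilde u-M_jv,y-\tilde u^j\rangle\ge0,\qquad\forall y\in[v^j,u^j],\quad j\ge2.$$
The choice $y=v^j$ gives $a_j(\tilde u,v)\le0$, so $a_1(\tilde u,v)\ge0$ by (a). Since $u^j-\tilde u^j\in[0,1]d^j$, the choice $y=u^j$ gives
$$a_j(u,\tilde u)\le\langle M_ju-M_jv,u^j-\tilde u^j\rangle\le a_j(u,v)^+.$$
By (U), $c\|u-\tilde u\|^2\le P$. Therefore, for $s\in(0,1]$,
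$$a_1(u,v)\ge-L\|d^1\|\sqrt{P/c}\ge-\frac s2\|d^1\|^2-\frac{L^2P}{2cs}.$$
Let $P_s=(a_1(u,v)+s\|d^1\|^2)^++P$, which is the sum of the positive parts for $M+s\Pi$. The last inequality gives $\|d^1\|^2\le(2+L^2/c)s^{-2}P_s$. By (3.7), $\|\Pi'd\|^2\le2P/c+L^2\|d^1\|^2/c^2$. Hence there is $c_3\ge1$, depending only on $L$ and $c$, such that
$$\|d\|^2\le c_3s^{-2}P_s.\tag{3.9}$$
The sum of the negative parts for $M+s\Pi$ is at most $L\|d\|^2$. So (M2) holds with $\chi(s)=\max\{1,Lc_3\}s^{-2}$.

(b)$\Rightarrow$(c) is Lemma 2.6, and (c)$\Rightarrow$(d) follows as at the start of the proof of Theorem 3.1.

(d)$\Rightarrow$(a). Suppose that $a_1(p,q)<0$ and $a_j(p,q)\le0$ for $j\ge2$. Put $d=p-q$ and $b=Mq-Mp$. We construct bifunctions for which $p,q\in\Sigma$.

Let $j\ge2$. If $d^j=0$, put
$$F_j(x,y)=\max\{\|M_jp\|,\|M_jq\|\}\,\big(\|y-p^j\|-\|x-p^j\|\big).$$
If $d^j\ne0$, put $F_j(x,y)=\langle S_j(x-q^j)-M_jq,y-x\rangle$, where
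$$S_jx=\frac{\langle d^j,x\rangle b^j-\langle b^j,x\rangle d^j}{\|d^j\|^2}+\frac{\langle b^j,d^j\rangle\langle d^j,x\rangle}{\|d^j\|^4}\,d^j.$$
Here $S_jd^j=b^j$, and $S_j$ is monotone because $\langle b^j,d^j\rangle\ge0$.

For the first equation, note that $\gamma=\langle b^1,d^1\rangle>0$. Let $\psi:\mathbb R\to\mathbb R$ be continuous and nondecreasing with $\psi(0)=0$ and $\psi(1)=1$, and put
$$F_1(x,y)=\big\langle\psi\big(\langle b^1,x-q^1\rangle/\gamma\big)\,b^1-M_1q,\ y-x\big\rangle.$$
These bifunctions satisfy Assumption 2.1, and substitution shows that $p,q\in\Sigma$.

Let $z=(p^1+q^1)/2$. At most one $u$ with $u^1=z$ satisfies the last $m-1$ equations, and it does not depend on $\psi$. If it also satisfies the first equation, then testing with $y=p^1$ and $y=q^1$ gives
$$\gamma\psi(\tfrac12)+\langle M_1u-M_1q,d^1\rangle=0.$$
We can therefore choose $\psi(\frac12)\in(0,1)$ so that $z\notin\Omega$.

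Take $K=H_2$, $\Theta=0$, $T_i=I$, $F=I$, $V\equiv z$ and $\mu=\rho=1$. Then $\Gamma=\Omega\neq\emptyset$. If $x^*$ solved (1.2), averaging the inequalities for $x=p^1$ and $x=q^1$ would give $-\|x^*-z\|^2\ge0$. This is impossible because $z\notin\Gamma$. Thus (d) fails.

For the final assertions put $\omega=1/(2c_3)$. By (3.9) with $s=1$, the sum of the positive parts for $M+\Pi-\omega I$ is at least $P_1-\omega\|d\|^2\ge\omega\|d\|^2$. The sum of the negative parts is at most $(L+\omega)\|d\|^2$. Hence $\chi_0=1+L/\omega$ is admissible with $\varepsilon_n=0$. For this choice, (2.4) with $s=\frac14$ gives $\|v_n^1-x^*\|^2\le2h_n^2\to0$. Then (3.8) gives $v_n\to p$, and (3.4) gives $w_n\to p$. $\square$

The proofs also give bounds on the work and on the residuals. For $w\in\mathbf C$ put
$$\mathrm{res}(w)=\|w-J_1(w-Mw)\|+\|(I-T_r^\Theta)Aw^1\|+\sum_{i=1}^N\|w^1-T_iw^1\|.$$

**Corollary 3.1.** *Let the data be as in Theorem 3.1, let (ii) and (iii) hold, and take $\alpha_n=1/(n+1)$ and $k_n=\lceil2\log_2(n+1)\rceil$. Suppose that either*

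(a) *$M$ is of class $P_*(\chi)$, $\chi_0=\chi$ and $\varepsilon_n=\omega_n=(n+1)^{-2}$; or*

(b) *(U) holds, and $\varepsilon_n=0$, $\omega_n$ and $\chi_0$ are as in Theorem 3.2.*

*Then $x_n\to x^*$ and $\min_{n\le k\le2n}\mathrm{res}(w_k)=O(n^{-1/2})$. The $n$th iteration uses $O(n^{8\sqrt\chi}\log n)$ evaluations of $M$ and of the resolvent of each $F_i$ in case (a), and $O(\log n)$ in case (b). The constants in these counts depend only on $L,\chi$ and on $L,c$, respectively.*

*Proof.* Condition (iv) holds with $s_n=(n+1)^{-2}$, and the counts follow from Lemma 2.4(iii). Summing (3.5) from $n$ to $2n$ gives $\sum_{k=n}^{2n}\Delta_k=O(1)$. So $\Delta_k=O(1/n)$ for some $k\in[n,2n]$.

For this $k$, the distances $\|x_k-y_k\|$ and $\|y_{k,i}-y_k\|$ are $O(n^{-1/2})$, by (3.4) and the definition of $\Delta_k$. Lemma 2.1 and nonexpansiveness then give the same bound for the last two terms of $\mathrm{res}(w_k)$. With $\xi_k$ as in (3.6), we have $v_k=J_1(v_k-Mv_k+\xi_k)$. The first term is therefore at most $\|\xi_k\|+(2+L)\|w_k-v_k\|=O(n^{-1/2})$. $\square$

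Without (U), conditions (a), (c) and (d) of Theorem 3.2 do not guarantee that $x^*$ can be approximated at all. In the next theorem, a *deterministic method* knows all the data except $F_2$. At step $n$ it asks for one value $F_2(y,y')$ or one resolvent $T_r^{F_2}v$, with arbitrary $r>0$, and then outputs a point $x_n$. Its questions and outputs may be any functions of the answers received so far. Methods that ask finitely many questions per iteration are included, by repeating outputs. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [19].

**Theorem 3.3.** *Let $C_1=[0,1]\subset\mathbb R$, and let $C_2$ be the closed unit ball of $\ell^2$, with standard basis $\{\mathbf e_j\}_{j\ge1}$. Define the diagonal operator $R$ by $R\mathbf e_j=2^{-j}\mathbf e_j$, and put*
$$M(x,y)=\big((1-\|y\|)x,\ Ry\big).$$
*Then (M1), (M3) and conditions (a), (c), (d) of Theorem 3.2 hold. Take $F_1=0$, $K=H_2$, $\Theta=0$, $T_i=I$, $F=I$, $V\equiv1$ and $\mu=\rho=1$. For every deterministic method there is a convex $1$-Lipschitzian function $f$ such that, for $F_2(y,y')=f(y')-f(y)$, the set $\Gamma$ is nonempty and $x_n\not\to x^*$.*

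*Proof.* Conditions (M1) and (M3) hold because $\mathbf C$ is bounded. If $a_2(u,v)\le0$, then $u^2=v^2$, and hence $a_1(u,v)\ge0$. This is (a).

For any bifunctions, the second equation does not involve $x$, and it has at most one solution $y$ because $R$ is strictly monotone. If it has one, then $\Omega$ is the equilibrium set of $F_1(x,x')+(1-\|y\|)x(x'-x)$. This bifunction satisfies Assumption 2.1, so (c) and (d) hold. For the data in the statement, $\Gamma=[0,1]$ and $x^*=1$ if $\|y\|=1$, while $\Gamma=\{0\}$ and $x^*=0$ if $\|y\|<1$.

We construct $f=\sup_{n\ge0}\varphi_n$, where $\varphi_0=0$ and $\varphi_n(y)=\nu_n(t_n-\langle y,\mathbf e_{j_n}\rangle)$. Write $f_n=\max_{k\le n}\varphi_k$ and $\theta_n=1-\sum_{k\le n}t_k^2$. Start with $x_0=0$, $j_0=0$ and no marked points. When the $n$th question is asked, proceed as follows.

1. Choose $t_n>0$ with $t_n^2=\theta_{n-1}/2$ if $x_{n-1}<\frac12$, and with $t_n^2=4^{-n}\theta_{n-1}$ otherwise.
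2. Choose $\nu_n\in(0,1]$ with $4\nu_n<f_{n-1}(y)$ at every marked point $y$. If the question is $T_r^{F_2}v$, require also $r\nu_n<t_n/2$.
3. Choose $j_n>j_{n-1}$ so large that $2^{-j_n}\le2^{-n}\nu_n$, and that every vector in the question has $j_n$th coordinate less than $t_n/2$.
4. Answer as if $f=f_n$. For a value question mark $y$ and $y'$. For a resolvent question mark the answer $\hat y$.

We check that $f_n>0$ at the newly marked points, so that item 2 remains possible. For a value question this follows from item 3. For a resolvent question, $\hat y$ minimizes $f_n+\|\cdot-v\|^2/(2r)$ over $C_2$. Suppose that $\langle\hat y,\mathbf e_{j_n}\rangle\ge t_n$. Lowering this coordinate by a small $s>0$ keeps the point in $C_2$. It raises $f_n$ by at most $\nu_ns$ and lowers the quadratic term by at least $(st_n-s^2)/(2r)$. Since $r\nu_n<t_n/2$, this contradicts minimality. Hence $f_n(\hat y)\ge\varphi_n(\hat y)>0$.

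Let $y$ be marked at step $n$. On $C_2$ we have $\varphi_k\le2\nu_k$. By item 2 and induction, $f_k(y)=f_n(y)$ and $2\nu_k<f_n(y)/2$ for all $k>n$. Thus $f=f_n$ on a neighbourhood of $y$ in $C_2$. A local minimizer of a convex function is a global one, so every answer given is correct for $f$. Clearly $f$ is convex and $1$-Lipschitzian.

Put $p=\sum_nt_n\mathbf e_{j_n}$. Then $\|p\|^2=1-\lim\theta_n\le1$ and $f(p)=0$. For $y\in C_2$,
$$\langle Rp,p-y\rangle=\sum_{n\ge1}\frac{2^{-j_n}t_n}{\nu_n}\varphi_n(y)\le f(y)\sum_{n\ge1}2^{-n}=F_2(p,y).$$
So $p$ solves the second equation.

If $x_n<\frac12$ infinitely often, then $\theta_n\to0$, so $\|p\|=1$ and $x^*=1$. Otherwise $x_n\ge\frac12$ eventually and $\lim\theta_n>0$, so $x^*=0$. In both cases $x_n\not\to x^*$. $\square$

The following example shows that Theorem 3.1 covers systems with nonconvex solution sets.

**Example 3.1.** Let $m=3$, $C_1=\mathbb R$, $C_2=C_3=[0,1]$ and $F_i=0$. Put
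$$M(x,y,z)=\varphi(x,y,z)\,(1,-1,-1),\qquad\varphi(x,y,z)=x-y-y^2-z.$$
For $u=(x,y,z)$ and $v=(x',y',z')$,
$$a_1(u,v)+(1+y+y')a_2(u,v)+a_3(u,v)=(\varphi(u)-\varphi(v))^2\ge0.$$
Thus $M$ is of class $P_*(3)$, and Assumption 2.2 holds.

The set $\Sigma=\{u\in\mathbf C:\varphi(u)=0\}$ contains $(0,0,0)$ and $(2,1,0)$ but not their midpoint. So, for any inner product, it is neither the zero set of a maximal monotone operator nor the fixed point set of a nonexpansive self-mapping of $\mathbf C$. It also contains $(1,0,1)$ and $(1,\frac12,\frac14)$, so the first component does not determine the others and (U) fails. Nevertheless $\Omega=[0,3]$.

Take $A=I$, $K=[1,\infty)$, $\Theta=0$, $N=1$, $T_1x=\min\{x,2\}$, $F=I$ and $V=0$. Then $\Gamma=[1,2]$, and the iterates in Corollary 3.1(a) converge to $x^*=1$.

**Remark 3.1.** We compare the results with earlier ones and note their limits.

(a) For system (1.1) with Lipschitzian $B_1,B_2$, condition (U) holds with $c=1/\mu_2$. Under the hypotheses of Theorem 1.1 the mappings $I-\mu_iB_i$ are nonexpansive. Then $a_2(u,v)\le0$ implies $\|u^2-v^2\|\le\|u^1-v^1\|$, which implies $a_1(u,v)\ge0$. Also $1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\le\mu\eta$, and a mapping $V$ given only on $C$ extends as $VP_C$. By Theorem 3.2, every problem covered by Theorem 1.1 is therefore covered by Theorem 3.1.

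(b) The proof also recovers the convergence of Jeong's own iteration. His second line is $y_n=Qz_n$, where $Q$ is averaged and $\mathrm{Fix}(Q)=\Omega$. With $y_n$ in place of $v_n^1$, (3.2) holds with $e_n=0$, and Lemma 2.2 replaces Lemma 2.6 in Step 3. Neither the semicontinuity of $\Theta$ nor the conditions on successive parameters are needed. These relaxations follow the ideas of [1, 18]. The new point in Theorem 3.1 is the class of systems.

(c) Condition (M2) covers every monotone coupling. It covers every Lipschitzian coupling with $\max_ia_i(u,v)\ge c\|u-v\|^2$, since $\sum a_i^-\le L\|u-v\|^2$. For scalar blocks it covers every affine coupling with a sufficient matrix, by [21]. As in Example 3.1, it also covers monotone couplings whose scalar variables have been reparametrized by functions with difference quotients in $[1,\chi]$. The algorithm does not need to know these functions.

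(d) Condition (M3) cannot simply be omitted. On $\ell^2\times\ell^2$ take $F_i=0$ and the monotone coupling $M(x,y)=(x-Ry,\,R(Ry-x))$. Then $\Omega$ is the range of $R$, a dense proper subspace. With $\Gamma=\Omega$ and $\mu F-\rho V=I-z$, problem (1.2) has no solution when $z\notin\Omega$.

(e) Algorithm (3.1) uses bounds for $L$ and for the $P_*$-constants, and its iterations cost more than Jeong's. We do not claim that the exponent in Corollary 3.1(a) is optimal, or that (M2) is necessary when (U) fails.
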